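# A Superpolynomial Accuracy Bound for Identifying Active Manifolds under Random Costs and Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single proximal subproblem identifies the active manifold of a nondegenerate minimizer when it is started close enough, and a random perturbation of the linear costs and right-hand sides makes minimizers nondegenerate. We ask how close is close enough for the global minimizer of a nonconvex quadratic program over a polytope. Let $N$ bound the dimensions, the coefficients and the feasible region, and let the perturbations be uniform on $[-1/N,1/N]$; the constraint matrix and the Hessian are not perturbed. We show that there are concave programs in which, with probability tending to one, a nonglobal local minimizer lies within $N^{-c\log N/\log\log N}$ of the global one. Hence no inverse polynomial accuracy guarantees identification. The exponent is sharp up to the factor $\log\log N$: for every program in the class, accuracy $N^{-C\log N}$ suffices with high probability.

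**Key words:** Nonconvex Optimization, Active Constraint Identification, Quadratic Programming, Smoothed Analysis

**AMS Subject Classification:** Primary: 90C26, 90C31. Secondary: 90C20, 65K05.

## 1 Introduction

Active manifold identification is most easily described for the problem

$$\min\{f(x): Ax\le b\}, \tag{1}$$

where $f$ is continuously differentiable. Write $S$ for the feasible set. The *active set* of $\bar x\in S$ is $I(\bar x):=\{i:(A\bar x)_i=b_i\}$, and its *active manifold* is

$$\mathcal M:=\{x\in S: I(x)=I(\bar x)\}.$$

Once the active manifold of a minimizer is known, the inequalities in (1) can be replaced by equations.

Let $N_S(\bar x)$ be the normal cone to $S$ at $\bar x$. The point $\bar x$ is *critical* if $-\nabla f(\bar x)$ lies in this cone. It is a *nondegenerate critical point* if this vector lies in the relative interior of the cone, and a *strict critical point* if it lies in the interior. Given an approximation $x$ to $\bar x$, consider the subproblem

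$$p(x)\in\operatorname{argmin}_p\Big\{\langle\nabla f(x),p\rangle+\frac r2|p-x|^2: p\in S\Big\}. \tag{2}$$

Al-Khayyal and Kyparisis [1] showed that the choice $r=0$ recovers strict critical points. Hare [7] showed that a positive $r$ handles nondegenerate critical points of prox-regular partly smooth sets. For Problem (1) his result reads as follows (see also [3]).

**Theorem 1.1** *[7, Ex 2.8, Cor 2.9] Let $\bar x$ be a nondegenerate critical point of (1) at which the active rows of $A$ are linearly independent, and let $r>0$. If $x_k\to\bar x$, then $p(x_k)\in\mathcal M$ for all large $k$.*

In this polyhedral case the argument is short:

> The point $p(x)$ is the projection of $x-\nabla f(x)/r$ onto $S$. Nondegeneracy places $\bar x-\nabla f(\bar x)/r$ in the interior of $\mathcal M+N_S(\bar x)$, and all of this set projects onto $\mathcal M$. □

Since the theorem allows any convergent algorithm, its quantitative content is a single number. The *identification radius* at $\bar x$ is the supremum of those $\varrho$ such that $p(x)\in\mathcal M$ whenever $x\in S$ and $|x-\bar x|<\varrho$. Explicit bounds on identification, such as those in [11] and [4], involve margins at the solution, and these can be arbitrarily small.

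The usual justification for assuming nondegeneracy is that it holds after almost every perturbation of the linear costs and right-hand sides (Spingarn and Rockafellar [14]; see [5] for semi-algebraic problems). It is natural to ask whether a perturbation of inverse polynomial size also makes the identification radius inverse polynomial. If so, any method whose error decays like a power of the iteration count would identify the active manifold after polynomially many iterations.

Several results suggest a positive answer. Spielman and Teng [13] showed that logarithmically many digits of accuracy suffice, in expectation, to find the optimal basis of a linear program all of whose data are perturbed. Kelner and Spielman [8] obtained polynomial bounds on shadows of well-rounded polytopes by perturbing only the right-hand sides. For perturbed binary programs, which are far from convex, Beier and Vöcking [2] showed that logarithmically many digits of the random data typically determine the global solution.

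In this paper we show that the answer is negative for nonconvex quadratic programs. In Theorem 2.8 we construct concave programs of size $N$ whose global minimizer, after perturbation, very likely has a second local minimizer within distance

$$N^{-c\log N/\log\log N}.$$

Both points are strict critical points, so the obstruction applies to Subproblem (2) and to every other rule that is correct at strict critical points. To show that this bound is nearly sharp, we prove in Theorem 3.2 that the radius at the global minimizer is very likely at least $N^{-C\log N}$, for $1/N\le r\le N$. In the worst case over programs of size $N$, the number of digits needed is therefore $(\log N)^{2-o(1)}$. We know of no earlier superpolynomial lower bound in this model. Unlike [13], we do not perturb the matrix $A$.

The difficulty is that the perturbation erases any small feature written into the costs or right-hand sides. Our programs therefore create their small features while being optimized. A collection of binary choices cancels the noise in an equation and leaves a tiny residual, much as random subset sums approximate a target [9]. Such residuals set the mesh of a piecewise linear parabola. Subtracting a concave quadratic from it, a device related to the hardness proof in [12], yields a new binary choice on a much finer scale. Each round gains a power of $N$ in scale, but multiplies the number of components by only a power of $\log N$.

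We fix notation in the next subsection. Section 2 contains the construction, the main theorem and two corollaries. Section 3 proves the nearly matching bound.

### 1.1 Notation and Definitions

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $z_\pm:=\max\{\pm z,0\}$. All implied constants are absolute.

**Definition 1.2 (Perturbed programs)** *Let $N$ be an integer and $\sigma:=1/N$. A* program of size $N$ *is a family*

$$\min\Big\{f_v(x):=\tfrac12\langle x,Qx\rangle+\langle c+v,x\rangle\ :\ x\in S_u\Big\},\qquad S_u:=\{x\in\mathbf R^n:Ax\le b+u\}, \tag{3}$$

*with $Q$ symmetric and $A\in\mathbf R^{m\times n}$, such that*

*(i) $m$, $n$ and the absolute values of all entries of $Q,A,b,c$ are at most $N$; and*

*(ii) $\emptyset\ne S_u\subseteq[-N,N]^n$ whenever $|u|_\infty\le\sigma$.*

*The coordinates of $u$ and $v$ are independent and uniform on $[-\sigma,\sigma]$.*

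The optimal value is concave in $v$, and the global minimizer is unique wherever this function is differentiable. We denote the almost surely unique global minimizer by $\bar x$, and the slack vector by $s(x):=b+u-Ax$.

## 2 Building a Nearby Local Minimizer

Throughout this section $N$ is large, and $d$ is the largest integer with $d^{15d}\le N$. Put

$$K:=d^3,\qquad M:=K^d,\qquad B:=d^6,\qquad R:=5000B,\qquad \varepsilon_i:=K^{-i}\quad(0\le i\le d^2/100).$$

Then $\sigma\le M^{-5}$ and $M\ge N^{1/6}$, and $d$ has order $\log N/\log\log N$. The symbol $\tilde O$ hides a fixed power of $d$. We use without comment that such a factor is eventually smaller than any fixed positive power of $M$.

We assemble our programs from *modules*. A module is a concave quadratic program with two kinds of variables: *leaves*, each confined to an interval, and *columns* $y\ge0$. These are linked by linear equations, which will be converted to inequalities at the end. A module also has an *output* $q$, a linear function of its leaves with $|q|\le2$ on the feasible set. Its *profile* $F(q)$ is the least cost at which output $q$ is attained, or $+\infty$ if it is not attained.

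Every bound, right-hand side and linear cost coefficient is perturbed as in Definition 1.2. In addition, some nominal right-hand sides and linear costs are drawn at random; these will be frozen at the end. We translate each column so that its perturbed bound is again $y\ge0$. This changes the cost by a constant and moves the right-hand sides. We call the total change in a right-hand side its *shift*. The column coefficients in each of our equations have absolute sum at most $M$, so shifts are at most $1$ in absolute value.

**Definition 2.1 (Switches)** *Let $h=3$ (*hard*) or $h=1/8$ (*soft*), and let $\gamma:=h/\varepsilon_i$. A module is a* switch of depth $i$ *if there are an event, called* failure*, and random $a,w,\theta,\chi$ with the following properties.*

*(i) Either $w=0$ or $\varepsilon_i\le w\le2\varepsilon_i$. The function $\chi$ is piecewise linear on $[0,w]$, with at most $B^3$ pieces and Lipschitz constant at most $1/M$. On failure, $a=w=0$.*

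*(ii) Except on failure, $F(a)$ is finite and*

$$F(a+t)=F(a)+\theta t+\gamma t(w-t)+\chi(t)\qquad(0\le t\le w).$$

*(iii) Except on failure, $F(q)\ge F(\pi q)+2|q-\pi q|$ for all $q$, where $\pi$ is the projection onto $[a,a+w]$.*

*(iv) The slope $\theta$ is uniform on $[-10,10]$ and independent of $(a,w,\chi)$. The switch is* live*, meaning $w>0$, with probability at least $1/R$.*

When $w=0$ the slope plays no role and may be drawn afresh. Switches that are wider than the noise are easy to make.

**Example 2.2 (Shallow switches)** Let $i\le4d$, so that $\sigma\le\varepsilon_i/M$. Take one leaf $0\le\xi\le\frac32\varepsilon_i$ with output $\xi$ and cost

$$\vartheta\xi+\gamma\xi\big(\tfrac32\varepsilon_i-\xi\big),$$

where $\vartheta$ is uniform on $[-11,11]$. After perturbation, the chord of the cost over the interval has slope $\theta^\circ$. This differs from $\vartheta$ by at most $7/M$, and the difference is independent of $\vartheta$.

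If $|\theta^\circ|\le10$, let $[a,a+w]$ be the perturbed interval, $\theta=\theta^\circ$ and $\chi=0$. Otherwise the derivative of the cost has constant sign and absolute value at least $4$, and we take $w=0$ with $a$ the cheaper endpoint. This is a switch of depth $i$ that never fails. □

To make deeper switches we need a one-dimensional estimate. Its first part is the threshold argument behind the isolation lemmas of [10] and [2].

**Lemma 2.3 (Random slopes)** *Let $g$ be proper and lower semicontinuous on $[0,w]$, let $\theta$ be uniform on $[-10,10]$, and let $\alpha,\rho>0$. Almost surely $g_\theta(t):=g(t)+\theta t$ has a unique minimizer $\bar t$. Moreover:*

*(i) except with probability $\alpha/10$, if $\bar t\in\{0,w\}$ then $g_\theta(t)-g_\theta(\bar t)\ge\alpha|t-\bar t|$ for all $t$;*

*(ii) except with probability $\alpha w/(10\rho)$, $g_\theta(t)-g_\theta(\bar t)\ge\alpha(|t-\bar t|-\rho)$ for all $t$;*

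*(iii) if $g$ is finite and $g(t)-\kappa t^2/2$ is concave, then $\bar t$ lies in a given subinterval of $(0,w)$ of length $\ell$ with probability at most $\kappa\ell/20$.*

**Proof:** Let $t(\theta)$ be the largest minimizer. It is nonincreasing, and it is the only minimizer for all but countably many $\theta$. Comparing with the minimizers for the slopes $\theta\pm\alpha$ gives

$$g_\theta(t)-\min g_\theta\ \ge\ \alpha\operatorname{dist}\big(t,[t(\theta+\alpha),t(\theta-\alpha)]\big).$$

If $t(\theta)=0$, then this interval is $\{0\}$, except for $\theta$ in an interval of length $\alpha$. The same holds at $w$, which proves (i). The length $t(\theta-\alpha)-t(\theta+\alpha)$ has integral at most $2\alpha w$ over $\theta\in\mathbf R$, so Markov's inequality gives (ii).

In (iii), $g$ is differentiable at an interior minimizer, with derivative $-\theta$. Hence $|\theta-\theta'|\le\kappa|t(\theta)-t(\theta')|$ whenever both minimizers are interior. □

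Next we combine switches of many depths so that they cancel the noise in one equation.

**Definition 2.4 (Rows)** *A* row of depth $i\ge d$ *consists of independent switches, called its* items*, and an independent* target $\beta$*.*

*For $1\le j\le i$ it contains $\lceil B/p_j\rceil$ copies of a switch of depth $j$, where $p_j$ is the probability that this switch is live. It also contains $n_0$ copies of the switch of depth $0$ from Example 2.2, where $n_0$ is $1000$ times the number of other items. All items are hard, except that in a* soft row *those of depth $i$ are soft. The target is uniform on $[\frac34n_0,\frac34n_0+1]$.*

A row has $J=O(d^{14})$ items. It will appear in an equation $\sum_kq_k+(\text{columns})=\beta$. Writing the outputs as $q_k=a_k+t_k$, the columns must supply the *residual*

$$z(t):=\beta+\text{shift}-\sum_k(a_k+t_k).$$

We first study the model cost

$$\bar E(t):=\sum_k\big(\theta_kt_k+\gamma_kt_k(w_k-t_k)\big)+\Gamma(z(t)),\qquad t\in\prod_k[0,w_k].$$

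For a hard row, $\Gamma(z):=|z|$. For a soft row, $\Gamma(0)=0$ and $\Gamma'(z)$ is $z/W$ truncated to $[-1,1]$, where

$$\varepsilon_i/(2R)\le W\le\varepsilon_i/(100B). \tag{4}$$

The shift and $W$ may be random, but must be independent of the items and the target.

By Lemma 2.3, applied to each coordinate, $\bar E$ almost surely has a unique minimizer $\bar t$. Put $\bar z:=z(\bar t)$. A live item is *off* if $\bar t_k=0$, *on* if $\bar t_k=w_k$, and *fractional* otherwise.

**Lemma 2.5 (Balancing a row)** *Consider a row of depth $i$. Put $\varepsilon:=\varepsilon_i$ and $\rho:=M^{-1/3}\varepsilon$.*

*(i) At most one item is fractional, and it is soft.*

*(ii) With probability at least $2/3$, either some item is fractional or $|\bar z|>\varepsilon/(100B)$.*

*Except with probability $\tilde O(M^{-1/4})$, the following also hold.*

*(iii) Some item of depth $i$ is off and has $|\theta_k|\le1/2$. Moreover $|\bar z|\le2\varepsilon$ in a hard row, and $|\bar z|\le3W/4$ in a soft row.*

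*(iv) For all $t$ in the box, $\bar E(t)-\bar E(\bar t)\ge M^{-1/4}|t_k-\bar t_k|$ for each item that is not fractional. A fractional item $*$ satisfies*

$$\bar E(t)-\bar E(\bar t)\ge M^{-2/3}(|t_*-\bar t_*|-\rho),$$

*and $\bar t_*$ is farther than $6\rho$ from $0$, from $w_*$ and from the kinks of $\chi_*$.*

**Proof:** (i) Suppose an item is fractional, with value $t$ and width $w$. Move it to $w$ with probability $t/w$, and to $0$ otherwise. As $\Gamma$ is $1$-Lipschitz, the expected change in cost is at most $t(w-t)(2/w-\gamma)$. This is negative for a hard item, since then $\gamma w\ge3$. If two items were fractional, the cost would be strictly concave along the direction that raises one and lowers the other, which is impossible at a minimizer.

(ii) Consider the problem restricted to the vertices of the box. If no item is fractional, then $\bar t$ solves it. Split the range of $\beta$ into intervals of length $\ell:=\varepsilon/(10B)$, condition on the interval containing $\beta$, and temporarily move $\beta$ to its left endpoint.

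Apply Lemma 2.3(i) to each live item with $\alpha=3\ell/w_k$. Since

$$\mathbb E\sum_{k\text{ live}}1/w_k\le n_0+(B+1)\sum_{j=1}^iK^j\le2B/\varepsilon,$$

the best vertex beats all others by at least $3\ell$, except with probability $0.06$. In that case the same vertex is best throughout the interval. Its residual is then uniform on an interval of length $\ell$, and has absolute value at most $\ell/10$ with probability at most $0.2$.

(iii) Put $\eta:=d^{-2}$ and $c_j:=\frac14+2j\eta<\frac12$. Call $[c_j-\eta,c_j]$ the $j$th *band*. The expected number of live items of depth $j$ with slope in this band is at least $B\eta/20=d^4/20$, and likewise for the negative of the band. By Chernoff's and Hoeffding's bounds, the following hold except with probability $1/M$.

- For every $j\le i$, the $j$th band and its negative each contain the slopes of at least $2K+1$ live items of depth $j$.
- At least $51\%$ of the items of depth $0$ have $\theta^\circ\le\frac14$, and at least $51\%$ have $\theta^\circ\ge-\frac14$.

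We show by induction on $j$ that some item of depth $j$ with slope at most $c_j$ is off.

Suppose this fails for $j=0$. Then the outputs of depth $0$ sum to at least $0.76n_0$. The other outputs have absolute sum at most $0.002n_0$, so $\bar z\le-3$. Turning off an item in band $0$ lowers the cost, a contradiction.

Now let an item of depth $j-1$, with width $w$ and slope at most $c_{j-1}$, be off. Suppose no item of depth $j$ in the $j$th band is off. By (i), at least $2K$ of them are on, so some of these have total width in $[w,w+2\varepsilon_j]$. Turn them off and turn the coarser item on. Their slopes are at least $c_{j-1}+\eta$, so the cost changes by at most

$$-\eta\varepsilon_{j-1}+2\varepsilon_j<0,$$

again a contradiction.

Thus an item of depth $i$ with slope in $[0,\frac12]$ is off. Symmetrically, one with slope in $[-\frac12,0]$ is on. In a hard row, if $|\bar z|>2\varepsilon$, then flipping one of these two lowers the cost. In a soft row they have $\gamma_kw_k\le\frac14$, and their first order conditions give $|\Gamma'(\bar z)|\le\frac34$.

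(iv) For a live item, condition on all $(a_k,w_k,\chi_k)$, the other slopes, the target, the shift and $W$. Minimize $\bar E$ over the other coordinates and apply Lemma 2.3. Use part (i) with $\alpha=M^{-1/4}$. For soft items also use part (ii) with $\alpha=M^{-2/3}$, and part (iii) with $\kappa=1/W$. The failure probabilities per item are $O(M^{-1/4})$, $O(M^{-1/3})$ and $\tilde O(M^{-1/3})$ respectively. □

These estimates survive when the model is replaced by the true cost. Suppose no item fails and (iv) holds. Let $G$ be a function such that $G-\Gamma$ is $2M^{-3/4}$-Lipschitz, and put

$$E(t):=\sum_kF_k(a_k+t_k)+G(z(t)),\qquad t\in\mathbf R^J.$$

On the box, $E-\bar E$ is $3M^{-3/4}$-Lipschitz for $|\cdot|_1$. By Definition 2.1(iii), projecting onto the box lowers $E$ by at least half the distance moved in this norm. Averaging the inequalities in (iv) therefore gives, for all $t$,

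$$E(t)-E(\bar t)\ge\frac{M^{-1/4}}J\sum_{k\ne*}|t_k-\bar t_k|+\frac{M^{-2/3}}J\big(|t_*-\bar t_*|-\rho\big)_+-3M^{-3/4}|t-\bar t|_1, \tag{5}$$

where the middle term is absent if no item is fractional. In particular,

$$E(t)-E(\bar t)\ge M^{-1/3}|t-\bar t|_1\quad\text{if no item is fractional}, \tag{6}$$

$$E(t)-E(\bar t)\ge M^{-3/4}|t-\bar t|_1\quad\text{if }|t-\bar t|_1\ge4\rho. \tag{7}$$

We come to the central step, which divides the scale of a switch by $M^2$.

**Lemma 2.6 (Deep switches)** *For each $i\le d^2/100$ there are hard and soft switches of depth $i$. Each is assembled from at most $L_i:=d^{33\lceil i/(2d)\rceil}$ modules in all, and fails with probability at most $L_iM^{-1/5}$.*

**Proof:** Example 2.2 covers depths up to $4d$. Let $i>2d$, and assume the lemma for depths up to $i$. We build a switch of depth $i+2d$ with a given value of $h$.

*Construction.* Put $\varepsilon:=\varepsilon_i$, $\rho:=M^{-1/3}\varepsilon$, $\gamma:=1/(8\varepsilon)$ and

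$$\tau:=\frac1{M\sqrt{8h}},\qquad\omega_0:=8h\tau\varepsilon,\qquad D:=\Big\lfloor\frac1{R\tau}\Big\rfloor.$$

These are chosen so that

$$\tau\omega_0=\varepsilon_{i+2d},\qquad\gamma/\tau^2=h/\varepsilon_{i+2d},\qquad\gamma\omega_0=h\tau. \tag{8}$$

Take one soft row of depth $i$, with outputs $q_k$ and target $\beta$. Take $B^3$ hard rows of depth $i-d$, indexed by $l$, with outputs $q_{lk}$ and targets $\beta_l$. Add columns $y^\pm$ and $y^\pm_{lj}$, for $-D\le j\le D$, and the equations

$$\sum_kq_{lk}+\sum_j(y^+_{lj}-y^-_{lj})=\beta_l\qquad(1\le l\le B^3),$$

$$\sum_kq_k+y^+-y^-+\lambda\sum_{l,j}j\,(y^+_{lj}+y^-_{lj})=\beta.$$

To the costs of the items add

$$y^++y^-+\sum_{l,j}\Big(1+\frac{\lambda j^2}{2D}\Big)(y^+_{lj}+y^-_{lj})-\zeta\sum_kq_k,$$

where $\zeta$ is uniform on $[-M^{-3/4},M^{-3/4}]$. The output is $-\tau\sum_kq_k$, which has absolute value at most $2\tau J\le2$. Up to an additive constant it equals $\tau z$, where $z$ is the residual of the soft row.

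It remains to choose $\lambda$. The model residuals $\bar z_l$ of the hard rows are independent and identically distributed, with a law that does not involve $\lambda$. Put

$$\bar e:=\mathbb E\min\{|\bar z_l|,2M\varepsilon\},\qquad\lambda:=\frac{3\omega_0}{2B^3\bar e}.$$

Lemma 2.5(i) and (ii) give $\bar e\ge M\varepsilon/(150B)$. Hence $\lambda\le M^{-2}$ and $1/\lambda=\tilde O(M^2)$. By Lemma 2.5(iii) and Hoeffding's inequality,

$$\omega:=\lambda\sum_l|\bar z_l|\in[\omega_0,2\omega_0] \tag{9}$$

except with probability $\tilde O(M^{-1/4})$. Put $W:=D\omega$ when (9) holds, and $W:=D\omega_0$ otherwise. Then (4) holds, and $W$ is independent of the items and target of the soft row.

Declare failure if an item fails, if (9) fails, or if Lemma 2.5(iii) or (iv) fails for some row. None of this depends on $\zeta$. Assume from now on that there is no such failure.

*Step 1: the hard rows fix the masses.* Put $e_l^\pm:=\sum_jy_{lj}^\pm$, so that $e_l^+-e_l^-$ is the residual of row $l$. Charge this row with the costs of its items and with $e_l^++e_l^-$. Apply (6) with $G=|\cdot|$. The charge is least when $e_l^\pm=(\bar z_l)_\pm$, and it exceeds its minimum by at least

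$$M^{-1/3}\big(|e_l^+-(\bar z_l)_+|+|e_l^--(\bar z_l)_-|\big).$$

For fixed $z$, the least value of the remaining column costs is $2\lambda D$-Lipschitz in each mass $e_l^\pm$. Indeed, adding or removing a unit of mass changes these costs by at most $\lambda D/2+\sigma$. It disturbs the last equation by at most $\lambda D$, which $y^\pm$ can repair. Since $2\lambda D\le2/M$, the masses $(\bar z_l)_\pm$ are optimal for every $z$.

Let $G_0(z)$ be the least remaining column cost with these masses, and put $G(z):=G_0(z)+\zeta z$. Up to constants, the profile at output $\tau z$ is

$$\Phi(z):=\min\{E(t):z(t)=z\},$$

where $E$ is the true cost of the soft row with this $G$.

*Step 2: the columns form a parabola.* Consider the columns of row $l$ that carry the mass $|\bar z_l|$. Their least cost, as a function of their contribution to the last equation, is convex and piecewise linear. It has $2D$ pieces of length $\lambda|\bar z_l|$, with slopes within $2\sigma/\lambda$ of

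$$(2j+1)/(2D),\qquad -D\le j<D.$$

The function $G_0$ is the infimal convolution of these functions and the cost of $y^\pm$, so it is obtained by sorting the slopes. On the *cell* $Z_j:=[j\omega,(j+1)\omega]$, $-D\le j<D$, it therefore has at most $B^3$ pieces, all with slope within $2\sigma/\lambda$ of $(2j+1)/(2D)$. Outside $[-W,W]$ its slopes are within $\sigma$ of $\pm1$. Thus $G-\Gamma$ is $2M^{-3/4}$-Lipschitz, and (5)–(7) apply.

If no item of the soft row is fractional, then (6) gives $\Phi(z)\ge\Phi(\bar z)+M^{-1/3}|z-\bar z|$. Definition 2.1(ii) and (iii) then hold with $w=0$. Assume henceforth that item $*$ is fractional.

*Step 3: near $\bar z$ only item $*$ moves.* For $|z-\bar z|\le5\rho$, let $\Phi_0(z)$ be the cost of reaching $z$ from $\bar t$ by changing $t_*$ alone. By Lemma 2.5(iii) and (iv), this range of $z$ lies in $(-W,W)$, and $\chi_*$ is affine on the corresponding range of $t_*$. So

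$$\Phi_0(z)=G_0(z)-\gamma z^2+(\zeta+b_0)z+\text{constant}, \tag{10}$$

where $b_0$ does not depend on $\zeta$. As $\bar E$ is stationary in $t_*$ at $\bar t$, we also have, almost everywhere,

$$\big|\Phi_0'(z)-(1/W-2\gamma)(z-\bar z)\big|\le3M^{-3/4},\qquad 1/\varepsilon\le1/W-2\gamma\le2R/\varepsilon. \tag{11}$$

We claim that $\Phi=\Phi_0$ on this range. Suppose $z(t)=z$ and $E(t)\le\Phi_0(z)$, and put $\Sigma:=\sum_{k\ne*}|t_k-\bar t_k|$. By (11), $E(t)-E(\bar t)=\tilde O(M^{-2/3}\varepsilon)$. Since $|t-\bar t|_1\le2\Sigma+5\rho$, inequality (5) gives

$$\Sigma=\tilde O(M^{-5/12}\varepsilon)\le\rho.$$

Let $\mu:=\Gamma'(\bar z)\in[-\frac34,\frac34]$. For $k\ne*$ we have

$$F_k(a_k+t_k)-F_k(a_k+\bar t_k)\ge\mu(t_k-\bar t_k)+\tfrac12M^{-1/4}|t_k-\bar t_k|.$$

For a move out of $[0,w_k]$ this follows from Definition 2.1(iii). For a move into it, differentiate the first inequality of Lemma 2.5(iv) at $\bar t$, and use $\gamma_k\rho+1/M\le4M^{-1/3}$.

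On the other hand, $F_*'$ is within $2M^{-1/3}$ of $\mu$ at all points within $6\rho$ of $a_*+\bar t_*$. So resetting every $t_k$, $k\ne*$, to $\bar t_k$ and compensating with $t_*$ lowers the cost by at least $(\frac12M^{-1/4}-2M^{-1/3})\Sigma$. The new cost is $\Phi_0(z)$. Hence $\Sigma=0$, which proves the claim.

*Step 4: the new switch.* Define

$$\Theta_j:=\frac1\tau\Big(\zeta+b_0+(2j+1)\Big(\frac1{2D}-\gamma\omega\Big)\Big).$$

By (8) and (9), this is an arithmetic progression with difference in $[R-12,2R]$. By (10), at points of $Z_j$ within $5\rho$ of $\bar z$,

$$\Phi'(z)/\tau=\Theta_j+(\gamma/\tau)\big((2j+1)\omega-2z\big)+\text{error}, \tag{12}$$

where the error comes from the pieces of $G_0$ and is at most $2\sigma/(\lambda\tau)\le1/M$. In particular, $\Phi'/\tau$ is within $7$ of $\Theta_j$.

At most one index has $|\Theta_j|\le10$. If there is one, let $Z$ be its cell. Otherwise let $Z$ be the single point at which the signs of the $\Theta_j$ change. By (11), and since $\omega\le\rho/2$, the set $Z$ lies within $\rho$ of $\bar z$.

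Within $5\rho$ of $\bar z$, the slope of $\Phi$ is at most $-3\tau$ to the left of $Z$ and at least $3\tau$ to its right. Hence $\Phi\le\Phi(\bar z)+17\tau\omega$ on $Z$. For $|z-\bar z|\ge4\rho$, inequality (7) gives

$$\Phi(z)\ge\Phi(\bar z)+M^{-3/4}|z-\bar z|\ge\max_Z\Phi+2\tau\operatorname{dist}(z,Z).$$

So Definition 2.1(iii) holds, with $[a,a+w]$ the set of outputs corresponding to $Z$. If $Z=Z_j$, then $w=\tau\omega$. Integrating (12) and using (8) gives Definition 2.1(i) and (ii), with $\theta=\Theta_j$.

Now condition on everything except $\zeta$. The values of $\zeta$ for which $|\Theta_j|\le10$ form an interval of length $20\tau$. These intervals are disjoint and repeat with period at most $2R\tau$. At most two are cut by the ends of the range of $\zeta$. Declare failure on those as well, which has probability $O(M^{-1/4})$.

On each remaining interval, $(a,w,\chi)$ is constant and $\theta$ is uniform on $[-10,10]$. This gives the required independence. Together these intervals have probability at least $5/R$.

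*Counting.* The new module has $O(d^{32})$ items, each of depth at most $i$, and it adds $\tilde O(M^{-1/4})\le M^{-1/5}$ to the sum of their failure probabilities. This gives the stated bounds with $L_{i+2d}=d^{33}L_i$. Since $L_{i+2d}\le M^{1/10}$, failure has probability $o(1)$.

Finally, Lemma 2.5(ii) and (iii), together with (4), show that some item is fractional with probability at least $\frac23-o(1)$. The new switch is therefore live with probability at least $1/R$. □

One more estimate is needed, to convert a small gap in value into a small distance. It will also be used in Section 3. The proof adapts Ta-Shma's translation argument for the isolation lemma [15].

**Lemma 2.7 (Growth at the global minimizer)** *Consider a program of size $N\ge2$, and fix $u$ and $t>0$. Except with probability $2N^{-3}$ over $v$, every $x\in S_u$ satisfies*

$$f_v(x)-f_v(\bar x)\ge N^{-7}\Big(|x-\bar x|^2+\sum_{i:\,s_i(\bar x)<t}(s_i(x)-t)_+\Big). \tag{13}$$

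**Proof:** The function $\psi(x):=N^{-7}\big(|x|^2+\sum_i(s_i(x)-t)_+\big)$ is convex. Its subgradients on $S_u$ have maximum norm at most $\ell:=2N^{-5}$.

Let $X\subset S_u$ be finite, and choose $g_x\in\partial\psi(x)$ for each $x\in X$. Let $V_x$ be the set of $v'\in[-\sigma+\ell,\sigma-\ell]^n$ for which $x$ is the unique minimizer of $f_{v'}-\psi$ on $X$. These sets partition the smaller cube, up to a null set. If $v\in V_x-g_x$, then for every other $y\in X$,

$$f_v(y)-f_v(x)>\psi(y)-\psi(x)-\langle g_x,y-x\rangle\ge0. \tag{14}$$

The translates $V_x-g_x$ are therefore disjoint. They lie in $[-\sigma,\sigma]^n$ and fill a fraction $(1-\ell/\sigma)^n\ge1-2N^{-3}$ of it.

Let $X$ increase through finite sets with dense union in $S_u$. With probability at least $1-2N^{-3}$, the vector $v$ belongs to such a translate infinitely often. Passing to a convergent subsequence of the pairs $(x,g_x)$, we obtain the nonstrict form of (14) for all $y\in S_u$, at a global minimizer and one of its subgradients. Each summand of $\psi$ contributes a nonnegative amount to the middle expression in (14), and (13) follows. □

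We can now prove the main result.

**Theorem 2.8 (A nearby spurious minimizer)** *There is a constant $c_0>0$ such that, for every large $N$, some program of size $N$ with $Q$ diagonal and negative semidefinite has the following property. With probability at least $1-N^{-c_0}$, it has a local minimizer $x'$ such that*

$$f_v(x')>f_v(\bar x)\qquad\text{and}\qquad|x'-\bar x|\le N^{-c_0\log N/\log\log N}.$$

*Both $x'$ and $\bar x$ are vertices of $S_u$ and strict critical points.*

**Proof:** Take a hard row of depth $i:=\lfloor d^2/100\rfloor$. Add two columns $y^\pm$ of unit cost and the equation $\sum_kq_k+y^+-y^-=\beta$. By Lemma 2.6 this program contains at most $M^{1/10}$ modules. Except with probability $2M^{-1/10}$, no item fails and Lemma 2.5(iii) and (iv) hold. The least cost with given outputs of the items is $E(t)$, where $G-|\cdot|$ is $\sigma$-Lipschitz. By (6), $\bar t$ is the unique minimizer of $E$.

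Choose an item $k$ of depth $i$ that is off and has $|\theta_k|\le\frac12$. Let $V(\xi)$ be the least cost of the program subject to $q_k=a_k+\xi$. Then $V(\xi)$ is the sum of $F_k(a_k+\xi)$ and a $(1+\sigma)$-Lipschitz function.

At $\xi=w_k$ the first summand has left derivative at most $\frac12-3+1/M<-2$, and it grows at rate at least $2$ to the right. So $w_k$ is a local minimizer of $V$. Any feasible point $x'$ attaining $V(w_k)$ is then a local minimizer of the program, and

$$0<V(w_k)-V(0)\le2w_k\le4\varepsilon_i. \tag{15}$$

Next we put the program in the form (3). Replace each equation by the inequality "$\ge$", and add three times its left-hand side to the objective. Up to a constant, this charges three times the surplus. Each equation has a column of cost at most $1+\sigma$ that occurs in it with coefficient $-1$ and occurs in no other equation. Raising this column removes any surplus and lowers the cost.

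Also add the bounds $y\le M$. For fixed leaves, the minimization over columns splits by module. Each part has a feasible solution of cost $\tilde O(1)$, and each column costs at least $\frac12$, so optimal columns have size $\tilde O(1)$. Hence neither change affects the least cost for given leaves, apart from a constant. The argument for (15) is unchanged.

The resulting program is feasible for every perturbation. It has at most $M^2$ variables and constraints, its coefficients are at most $6M^4$ in absolute value, and its feasible points have maximum norm at most $M+1$. So it has size $N$. The auxiliary random numbers $\vartheta,\beta,\zeta$ enter only $b$ and $c$. By Fubini's theorem we can fix them so that, except with probability $2M^{-1/10}$ over $(u,v)$, there is a local minimizer with

$$0<f_v(x')-f_v(\bar x)\le4\varepsilon_i.$$

Lemma 2.7 now gives $|x'-\bar x|^2\le4N^7\varepsilon_i$, except with a further probability $2N^{-3}$. Since $\log(1/\varepsilon_i)$ has order $d^2\log d$, which is the order of $(\log N)^2/\log\log N$, this is the stated bound.

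Finally, fix $u$. For almost every $v$, the vertices of $S_u$ have distinct values, and at no vertex does $-\nabla f_v$ lie on the boundary of the normal cone. A concave quadratic with a local minimizer in the relative interior of a face is constant on that face. So every local minimizer is a vertex and a strict critical point. □

We close this section with two consequences. The first concerns the accuracy of the iterates, and the second the accuracy of the data. In both, $\varrho_N:=N^{-c_0\log N/\log\log N}$.

**Corollary 2.9 (Identification from nearby points)** *On the event of Theorem 2.8, the identification radius of Subproblem (2) at $\bar x$ is at most $\varrho_N$ for every $r\ge0$. More generally, any rule that assigns an index set to each feasible point, and returns $I(x)$ at each strict critical point $x$, fails to return $I(\bar x)$ at some feasible point within $\varrho_N$ of $\bar x$.*

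**Proof:** As $x'$ is a strict critical point, $p(x')=x'$, and any such rule returns $I(x')$ there. Distinct vertices have distinct active sets. □

**Corollary 2.10 (Sensitivity of the active set)** *On the event of Theorem 2.8, there is a vector $v'$ with $|v'-v|\le N^2\varrho_N$ such that no global minimizer of $f_{v'}$ on $S_u$ has active set $I(\bar x)$.*

**Proof:** Since $x'$ is critical and $\|Q\|\le N^2$, we have $f_v(x')-f_v(\bar x)\le\frac12N^2|x'-\bar x|^2$. The choice $v':=v-N^2(x'-\bar x)$ then gives $f_{v'}(x')<f_{v'}(\bar x)$. The vertex $\bar x$ is the only point with its active set. □

## 3 A Nearly Matching Upper Bound

The construction in Section 2 uses many nearly dependent constraints at one scale to make a few at the next. We now show that some such loss is unavoidable, which limits the number of scales to $O(\log N)$.

Consider any program of size $N$, with $N$ large. For $t>0$ put $I_t:=\{i:s_i(\bar x)<t\}$, and let $A_{I_t}$ consist of the corresponding rows of $A$. The *defect* $\delta_t$ is the number of eigenvalues of $A_{I_t}A_{I_t}^\top$ that are at most $t$.

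**Lemma 3.1 (Halving the defect)** *There is an absolute integer $C$ with the following property. If $t'=N^{-j}$ for an integer $j\ge0$, and $t:=N^{-C}t'$, then for every $k\ge0$,*

$$\mathbb P(\delta_t>k/2)\le\mathbb P(\delta_{t'}>k)+7N^{-3}.$$

**Proof:** Put $T:=N^{-C_1}t'$, $\eta:=N^{-C_2}$ and $t:=\eta^4T$. The integers $C_1$ and $C_2$ are chosen below, in that order. The exponents hidden in $N^{O(1)}$ do not depend on $C_2$.

Partition the range of $u$ into cubes of side $T$, and draw $u'$ uniformly from the cube containing $u$. Then $(u',v)$ has the same law as $(u,v)$, and given $(u',v)$ the vector $u$ is uniform on a cube of side $T$. Let $x,x'$ be the two global minimizers and $s,s'$ their slack vectors. Let $I:=I_t$ for $(u,v)$, and $I':=I_{t'}$ for $(u',v)$.

Except with probability $6N^{-3}$, the following hold:

- all coordinates of $u$ and $u'$ are at least $-\sigma+N^{-5}$;
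- inequality (13) holds for $(u,v)$ with threshold $t$, and for $(u',v)$ with threshold $t'$.

A point of $S_{(-\sigma,\dots,-\sigma)}$ then has all slacks at least $N^{-5}$ in both programs. Moving toward it shows that each of $S_u,S_{u'}$ lies within $N^{O(1)}T$ of the other. So each minimizer is within $N^{O(1)}T$ of a feasible point of the other program that is optimal to within $N^{O(1)}T$. By (13),

$$|x-x'|\le N^{O(1)}\sqrt T,\qquad s_i'\le N^{O(1)}T\quad(i\in I),$$

with exponents independent of $C_1$. Choose $C_1$ so that $I\subseteq I'$. The second instance of (13) gives $s_i\le N^{O(1)}T$ for $i\in I'$.

From now on restrict all vectors indexed by constraints to $I'$. Let $V$ be the span of the eigenvectors of $A_{I'}A_{I'}^\top$ with eigenvalues at most $\eta^2T$, and let $\Pi$ be the orthogonal projection onto $V$. These depend only on $(u',v)$, and $\nu:=\dim V$ is at most the defect $\delta_{t'}$ of $(u',v)$. Since $s=s'+u-u'-A_{I'}(x-x')$,

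$$|\Pi s-\Pi(s'+u-u')|\le N^{O(1)}\eta T. \tag{16}$$

Let $U$ be the span of the eigenvectors counted by the defect $\delta_t$ of $(u,v)$, extended by zero outside $I$. A unit vector $\alpha\in U$ has $|A_{I'}^\top\alpha|\le\eta^2\sqrt T$, and hence $|\alpha-\Pi\alpha|\le\eta$. Thus $\dim\Pi U=\delta_t$. Moreover, for $i\in I'\setminus I$, the vector $\Pi e_i$ lies within $2\eta$ of the orthogonal complement of $\Pi U$ in $V$. This complement has dimension $\ell:=\nu-\delta_t$.

It follows that at most $\ell$ of these vectors span a space $Y$ lying within $2(\ell+1)\eta$ of each of them. This is the maximal volume principle [6], and we include the argument. If the vectors have rank at most $\ell$, there is nothing to prove. Otherwise choose $\ell$ of them spanning the largest volume. Among these and any one further vector, some vector is within $2(\ell+1)\eta$ of the span of the rest, because their projections onto the complement are dependent. Computing the $(\ell+1)$-dimensional volume in two ways proves the assertion.

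Since $s_i<t$ on $I$ and $s_i\le N^{O(1)}T$ on $I'$, inequality (16) yields

$$\operatorname{dist}\big(\Pi(s'+u-u'),Y\big)\le N^{O(1)}\eta T. \tag{17}$$

Suppose $\delta_t>\nu/2$. Then $\nu\ge1$, and $Y$ is spanned by fewer than $\nu/2$ of the vectors $\Pi e_i$. Given $(u',v)$, there are at most $(m+1)^{\nu/2}$ such spaces.

The orthogonal projection of $u$ onto any $j$-dimensional subspace has conditional density at most $(\sqrt m/T)^j$. Indeed, by the Cauchy–Binet formula, an orthonormal frame for the subspace has a $j\times j$ minor of absolute value at least $m^{-j/2}$. So for each fixed $Y$, inequality (17) has conditional probability at most $(N^{O(1)}\eta)^{\nu/2}$. For large $C_2$, the sum over $Y$ is at most $N^{-3}$.

Hence $\delta_t\le\nu/2$ except with probability $7N^{-3}$, and the lemma follows. □

**Theorem 3.2 (Quasi-polynomial accuracy suffices)** *There is a constant $C_0$ such that the following holds for every large $N$ and every program of size $N$. With probability at least $1-1/N$, the identification radius of Subproblem (2) at $\bar x$ is at least $N^{-C_0\log N}$ for all $r\in[1/N,N]$.*

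**Proof:** Start from $\delta_1\le m\le N$ and apply Lemma 3.1 a total of $\lfloor\log_2N\rfloor+1$ times. This gives a deterministic $t=N^{-\Theta(\log N)}$ such that, with probability at least $1-1/N$, we have $\delta_t=0$ and (13) holds with threshold $t^2$. In particular, $A_{I_t}$ has full row rank, with least singular value above $\sqrt t$.

Write $\nabla f_v(\bar x)=-A^\top\mu$, where $\mu\ge0$ is supported on $I:=I(\bar x)$. Suppose $s_i(\bar x)<t^2$. Choose $h$ with $A_{I_t}h=-2t^2e_i$ and $|h|\le2t^{3/2}$. The constraints outside $I_t$ have slack at least $t$, so $\bar x+h$ is feasible. Then (13) gives

$$2t^2\mu_i+2N^2t^3\ge f_v(\bar x+h)-f_v(\bar x)\ge N^{-7}t^2,$$

and so $\mu_i\ge N^{-8}$. Thus every constraint is either active with multiplier at least $N^{-8}$, or has slack at least $t^2$.

Now let $|x-\bar x|\le t^3$. We can write

$$x-\nabla f_v(x)/r=\bar x+\Delta+A_I^\top(\mu_I/r+\mu'),$$

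where $A_I\Delta=0$, $|\Delta|\le N^{O(1)}t^3$ and $|\mu'|\le N^{O(1)}t^{5/2}$. The point $\bar x+\Delta$ is feasible with active set $I$, and $\mu_I/r+\mu'\ge0$. Hence $\bar x+\Delta$ is the projection of the left-hand side onto $S_u$. That is, $p(x)=\bar x+\Delta\in\mathcal M$. □

Theorems 2.8 and 3.2 leave a factor $\log\log N$ between the two exponents. It arises because our construction multiplies the number of modules by a power of $\log N$ in each round, while Lemma 3.1 only forces a constant factor. We do not know which bound is exact.

## References

[1] F. Al-Khayyal and J. Kyparisis. Finite convergence of algorithms for nonlinear programs and variational inequalities. *J. Optim. Theory Appl.*, 70(2):319–332, 1991.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4):855–881, 2006.

[3] J. V. Burke and J. J. Moré. On the identification of active constraints. *SIAM J. Numer. Anal.*, 25(5):1197–1211, 1988.

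[4] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1):513–534, 2016.

[6] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280:47–51, 2001.

[7] W. L. Hare. A proximal method for identifying active manifolds. *Comput. Optim. Appl.*, 43(2):295–306, 2009. Numbering follows the preprint of April 18, 2006.

[8] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proc. 38th ACM Symposium on Theory of Computing*, pages 51–60, 2006.

[9] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12(1):51–62, 1998.

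[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[11] J. Nutini, M. Schmidt, and W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optim. Lett.*, 13(4):645–655, 2019.

[12] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1(1):15–22, 1991.

[13] D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.*, 97:375–404, 2003.

[14] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4(4):425–430, 1979.

[15] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, Report TR15-080, 2015.
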